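# Whisk: Near-Optimal Matching Schedules for Decentralized SGD on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When each worker can talk to only one neighbor at a time, the running time of decentralized SGD depends on which matchings of the network are activated, and in what order. MATCHA chooses them by maximizing a spectral quantity. We solve the scheduling problem itself, up to factors polylogarithmic in the number $m$ of workers. For every connected graph, our polynomial-time procedure Whisk draws the entire schedule before training. On smooth nonconvex problems with heterogeneous data, its running time matches a lower bound that holds for all randomized algorithms, even those with adaptive schedules and unlimited messages. The optimal time is given by an explicit formula involving two kinds of graph bottleneck. It can be polynomially smaller than what spectral methods or exact averaging provide. On the wheel with exact gradients, for example, it is about $m^{1/4}$ slots per gradient step, where both alternatives cost at least $m^{1/2}$.

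## 1 Introduction

In decentralized training, workers hold different data and exchange information along the edges of a given graph. A worker with many neighbors cannot serve them all at once. Using more links therefore reduces the number of iterations but makes each iteration longer.

**The Scheduling Problem in Decentralized SGD.** Wang, Sahu, Yang, Joshi and Kar [1] asked for the best trade-off between error and runtime on an arbitrary graph. Their method, MATCHA, splits the graph into matchings and samples them so as to maximize the algebraic connectivity of the expected graph. This optimizes one term of one convergence bound. It leaves open how fast training can be on a given graph, which features of the graph set that limit, and whether a schedule that reaches it can be found efficiently.

**Main Contributions.** We answer these three questions under the assumptions of [1], up to powers of $\log m$.

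1. **A Formula for the Optimal Runtime.** Only two obstacles matter. The first is a family of node sets that are separated by distance or congestion. The second is a node set whose members cannot pool their gradient samples quickly. They determine the optimal time through formula (2) below.

2. **A Polynomial-Time Schedule.** Whisk merges partial averages wherever short, lightly loaded paths exist, and subsamples them elsewhere. Our main technical result is that this rule is slow only when one of the two obstacles is present (Theorem 1). It yields a training method that attains the formula (Theorem 2).

3. **A Lower Bound for Each Graph.** No algorithm beats the formula, even if its scheduler knows the objective (Theorem 3).

4. **Polynomial Gains.** With exact gradients, the optimal cost per step is at most about the diameter plus the *square root* of the time needed for exact averaging. Section 6 evaluates the full trade-off on several graphs.

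**Connection to Earlier Work.** Work following [1] refines the spectral design [2] or builds low-degree schedules when all links are available [3]. The lower bounds of [4, 5] concern the worst graph with a given spectral gap or diameter. Tyurin and Richtárik [6] and Tyurin [7] give optimal times on every graph, under latency and bandwidth constraints respectively. There, a node uses all its links simultaneously, only the average objective is assumed smooth, and the lower bounds cover zero-respecting methods. The choice of matchings does not arise in those models.

Several of our tools are known. The outer loop combines normalized steps [8] with nested variance reduction [9]. The hard functions build on [10, 11] and especially on Peng, Tang and Jia [12], who hide a weak signal in all components of a finite sum behind smooth gates. Broadcasting by repeated pairing is due to Ravi [13]. We also use exponential routing weights [14], ball growing [15] and random halving [16], and our tolls resemble the moving cuts of [17]. Pooling many workers quickly is the telephone $k$-multicast problem, for which [18] gives a polynomial approximation factor. Lemma 5 obtains polylogarithmic factors for a relaxed version that suffices here.

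## 2 Problem Formulation and Preliminaries

Let $G=(V,E)$ be a known connected graph with $m\ge8$ nodes. Node $i$ can sample stochastic gradients of a function $F_i$, with variance at most $\sigma^2$. Starting from $x=0$, the nodes must produce, at some node, a point $\hat x$ with
$$\mathbb E\|\nabla F(\hat x)\|\le\varepsilon,\qquad F=\frac1m\sum_{i\in V}F_i .$$
We write $\lambda=\lceil\log_2m\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\lambda$, and nothing else. The letters $c,C$ denote positive absolute constants.

**Communication Time Model.** Time is divided into slots. In a slot, each node makes up to $b\ge1$ adaptive gradient queries. Then one matching of $G$ is activated, and matched nodes exchange messages. The linear delay model of [1] charges $p$ time units for a subgraph of maximum degree $p$. Such a subgraph splits into $p+1$ matchings [19], so the two models agree within a factor of two. We put
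$$H=\frac{\sigma^2}{b\varepsilon^2},$$
the number of slots one node needs to average its noise down to $\varepsilon$.

**Preliminaries from Graph Theory.** The *mass* of $W\subseteq V$ is $\mu(W)=|W|/m$. A *$t$-tree* is a subtree of $G$ with maximum degree at most $t$ and depth at most $t$ from some root. Let $N_t(W)$ be the largest number of nodes of $W$ in a $t$-tree. These trees describe what matchings can do (compare [13]).

**Lemma 1.** *The nodes from which a given node can receive information during $t$ consecutive slots lie in a $t$-tree. Conversely, $O(t\lambda)$ efficiently computable matchings suffice to broadcast a vector from the root of a $t$-tree, or to collect a weighted sum there, with one vector per message.*

*Tolls* are nonnegative integers $\ell_v$, $v\in V$. We write $\ell(W)=\sum_{v\in W}\ell_v$. Let $d_\ell$ be the shortest-path metric in which edge $uv$ has length $1+\ell_u+\ell_v$, and let $B_\ell(v,s)$ be its closed balls.

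**Definition (Bottleneck).** Let $k,t\ge1$ be integers and $\delta\ge1/m$. A *$(k,\delta,t)$-bottleneck* is one of the following.

- A **separated family** ($k\ge2$): $k$ node sets, each of mass at least $\delta$, that are pairwise more than $4t$ apart in $d_\ell$ for some tolls with $\ell(V)\le k/2-1$.
- A **thin set** ($k=1$): a set $W$ of mass $\delta$ with $t\,N_t(W)\le H\delta^2$.

## 3 Whisk: Proposed Merge-or-Sample Strategy

We first schedule a single approximate average. For $r,\zeta\in(0,\infty]$, let $\mathcal Y(r,\zeta)$ consist of the families of Euclidean vectors $(y_i)_{i\in V}$ with
$$\sum_iy_i=0,\qquad \max_i\|y_i\|\le r,\qquad \frac1m\sum_i\|y_i\|^2\le\zeta^2 .$$
These represent the deviations of the nodes' vectors from their mean. We seek random weights $a\in\mathbb R^V$, summing to one and supported on a tree of small degree and depth. Both the sampling error $\|\sum_ia_iy_i\|^2$ and the noise factor $\|a\|^2$ should be small.

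Whisk takes $G,H,r,\zeta$ and a tolerance $0<\theta\le\min\{r,\zeta\}/(100\lambda)$. Put $\kappa=2^{10}\lambda^5$ and
$$\varphi(k,\delta)=\min\{k\delta^2r^2,\ \delta\zeta^2\},\tag{1}$$
with $\varphi=0$ if $k\delta=0$. This is roughly the squared error caused by subsampling $k$ groups of mass $\delta$.

Two subroutines act on *tokens*, which sit at distinct nodes.

**Pair$(Z,h)$.** Let $k=|Z|$. Start with weights $w_v=1$, and maintain the tolls $\ell_v=\lfloor kw_v/(\kappa\, w(V))\rfloor$. While two unlinked tokens of $Z$ are within distance $h$ in $d_\ell$, *link* them by a shortest path and multiply the weights of its nodes by $1+1/h$.

**Grow$(A,t)$,** for $|A|$ a power of two. Each node of $A$ starts with a token that owns that node. While more than $\kappa$ tokens remain, run Pair on them with $h=8t$, pair the unlinked tokens arbitrarily, and keep one token from each pair by a fair coin. The survivor of a linked pair takes over its partner's nodes. Perform $6m\lambda$ independent runs. Return the largest set owned by a final token, with a breadth-first tree from that token in the union of its run's paths.

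**Step 1: Forming Clouds.** Let the *leader* $o$ be the center of a ball of least radius among balls of mass at least $1/6$, in ordinary graph distance. Let $V'$ be the smallest ball around $o$ with $\varphi(1,\mu(V\setminus V'))\le\theta^2$.

Fix a guess $\hat t$ and set $R=V'$. While $\varphi(1,\mu(R)/(4\lambda))>\theta^2$, remove a *class* $U$ from $R$ as follows.

- Let $u$ be the largest power of two not exceeding $\max\{1,|R|/2\}$.
- Apply Grow$(\cdot,\hat t)$ to any $u$ unmarked nodes of $R$. Mark a largest subset of its output whose size is a power of two. Repeat until at least $u$ nodes are marked.
- Let $q_U$ be the size of the smallest marked set. Split the marked sets into *clouds* of size $q_U$, each inheriting its tree. Let $U$ be the union of $u/q_U$ clouds, and erase the marks.

Try every power of two $\hat t\le2m$, and keep the outcome that minimizes
$$\chi=\hat t+H\sum_U\mu(U)^2/q_U .$$
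Let $n$ be the total size of its classes. Steps 2 and 3 treat the classes independently.

**Step 2: Sampling Pieces of Clouds.** Let $k_U$ be the least power of two $k$ with $\varphi(k,\mu(U)/k)\le256\theta^2$, capped at $|U|$. Divide $U$ into $k_U$ equal *strata*.

- If $k_U<q_U$, cut each cloud into $k_U$ equal *pieces* that are consecutive in a depth-first order of its tree. The $i$-th stratum consists of the $i$-th pieces of all clouds.
- Otherwise, the pieces are single nodes and the strata are arbitrary.

Independently choose a uniform node from each stratum. It receives a token carrying the uniform probability vector on its piece. These tokens form the set $X_{j_0}$, where $2^{j_0}=|U|/k_U$.

**Step 3: Merging or Sampling.** For $j=j_0,j_0+1,\dots$, until no tokens remain, put $\delta_j=2^j/m$ and $Z=X_j$, and do the following.

- While $|Z|>\kappa$ and $\varphi(|Z|,\delta_j)>256\theta^2$, try Pair$(Z,h)$ for $h=1,2,4,\dots$. Accept the first attempt that links at least half of $Z$, and remove the linked tokens from $Z$.
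- If $|Z|\le\kappa$, *deliver* all of $Z$ to $o$ along shortest paths. Otherwise deliver one token if $|Z|$ is odd, and form arbitrary unlinked pairs from the rest.
- A fair coin selects one survivor from each pair, and the survivors form $X_{j+1}$. The survivor of a linked pair carries the average of the two vectors. The survivor of an unlinked pair keeps its own.

A token with vector $p$ delivered at level $j$ contributes $(2^j/n)\,p$ to $a$. Take the union of the accepted paths, the delivery paths, and the minimal subtrees of the cloud trees that span the sampled pieces. Whisk returns $a$ and a breadth-first tree from $o$ in this union. Let $\tau$ be the larger of that tree's depth and maximum degree.

**Theorem 1 (Near-Optimal Averaging).**

*(a) Whisk runs in time polynomial in $m$. Its weights sum to one, are supported on its tree, and satisfy*
$$\mathbb E\Big\|\sum_ia_iy_i\Big\|^2=O(\lambda^2\theta^2)\quad\text{for all }y\in\mathcal Y(r,\zeta).$$
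*If $t\ge1$ is an integer such that every $(k,\delta,t)$-bottleneck has $\varphi(k,\delta)\le\theta^2$, then*
$$\mathbb E\big[\tau+H\|a\|^2\big]=\tilde O(t).$$

*(b) Conversely, let $r<\infty$. For every $(k,\delta,t)$-bottleneck there is $y\in\mathcal Y(r,\zeta)$ such that all real weights $a$ that sum to one and are supported on a $t$-tree satisfy*
$$\Big\|\sum_ia_iy_i\Big\|^2\ge\frac{\varphi(k,\delta)}8\qquad\text{or}\qquad H\|a\|^2\ge\frac t4 .$$
*For a separated family, the first inequality always holds.*

Whisk does not need to know $t$ or to find any bottleneck. The proof is in Appendix B.

## 4 Using Whisk for Decentralized SGD

Let $L$ be the smoothness constant, $\zeta$ the heterogeneity bound, and $\Delta\ge F(0)-\inf F$. For a large absolute constant $C_1$, set
$$Q=\frac{L\Delta}{\varepsilon^2},\qquad K=\lceil4Q\rceil,\qquad \eta=\frac{\varepsilon}{2L},\qquad\theta=\frac{\varepsilon}{C_1\lambda^2}.$$
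The leader starts at $x^0=0$ and takes the steps $x^{s+1}=x^s-\eta g^s/\|g^s\|$, staying in place if $g^s=0$. It outputs a uniformly random one of $x^0,\dots,x^{K-1}$. Each $g^s$ uses fresh weights from Whisk.

- If $2^\lambda$ divides $s$, use $r=\infty$ and set $g^s=\sum_ia_i\hat g_i(x^s)$.
- Otherwise, let $2^j$ be the largest power of two dividing $s$, and put $s'=s-2^j$. Use $r=r_j:=2^{j-1}\varepsilon$ and set
$$g^s=g^{s'}+\sum_ia_i\big(\hat g_i(x^s)-\hat g_i(x^{s'})\big).$$

Here $\hat g_i(x)$ averages fresh samples from $\max\{1,\lceil\sigma^2\|a\|^2/(b\theta^2)\rceil\}$ slots. The points are broadcast, and the sum is collected, along the tree by Lemma 1. The weights and trees do not depend on the data, so the whole sequence of matchings can be drawn in advance.

## 5 Error-Runtime Analysis

We use the four assumptions of [1], together with $F(0)-\inf F\le\Delta$.

**Assumption 1.** Every $\nabla F_i$ is $L$-Lipschitz.

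**Assumption 2.** Given the past, a sample at node $i$ and point $x$ has mean $\nabla F_i(x)$.

**Assumption 3.** Its conditional variance is at most $\sigma^2$, and different queries use independent randomness.

**Assumption 4.** For all $x$, $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$. We allow $\zeta=\infty$.

For a mass cutoff $\delta_0\ge0$, define
$$\mathcal T(\delta_0)=\max\Big\{Q,\ \max_{\substack{(k,\delta,t)\text{-bottlenecks}\\ \delta\ge\delta_0}}t\,\big(1+\delta\sqrt k\,Q\big)\Big\},\tag{2}$$
where an empty maximum is zero.

**Theorem 2 (Runtime of Whisk).** *Let $\varepsilon\le\min\{\zeta,\sqrt{L\Delta}\}$. On every connected graph, the method of Section 4 achieves $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ in an expected number of slots at most*
$$\tilde O\Big(\mathcal T\big(\varepsilon^2/(C_1^2\lambda^4\zeta^2)\big)\Big).$$
*Each message is one vector, and the schedule is generated in time polynomial in $m$ per iteration.*

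The lower bound allows much more. Nodes may share randomness, send unlimited messages, and query arbitrary measurable functions of what they know. A scheduler that knows the instance and the entire past may choose the matchings, the stopping time and the output node. All nodes see its choices.

**Theorem 3 (Lower Bound).** *Let $\varepsilon\le c\min\{\zeta,\sqrt{L\Delta}\}$. On every connected graph, any such algorithm that guarantees $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ under Assumptions 1–4 in all dimensions uses at least*
$$c\,\mathcal T\big(C\varepsilon^2/\zeta^2\big)$$
*slots in expectation on some instance.*

The proofs are in Appendices C and D. The bounds differ by a polylogarithmic factor in time and a factor $O(\lambda^2)$ in $\zeta$. The latter disappears once both cutoffs are at most $1/m$.

**Corollary 1 (Optimal Trade-off).** *Let $\varepsilon\le c\min\{\zeta/\sqrt m,\sqrt{L\Delta}\}$. The optimal running time is*
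$$\tilde\Theta\Big(t_{\max}+\Lambda\,\frac{L\Delta}{\varepsilon^2}\Big),\qquad \Lambda=\max\big\{1,\ \max\delta\sqrt k\,t\big\},\quad t_{\max}=\max t,$$
*where the maxima range over all bottlenecks. Whisk attains it.*

**Consistency with Previous Results.** On a ring, $\Lambda\asymp m+H/m$, which is the diameter term plus the linear-speedup term of [5]. On a star with $\sigma=0$, the time is $\tilde\Theta(m+\sqrt m\,Q)$, the complexity of a finite sum with $m$ components [8, 12].

## 6 Results on Specific Topologies

Let $D$ be the diameter, and let $P$ be the least $t$ for which $G$ has a spanning $t$-tree. By Lemma 1, exact averaging takes $\tilde\Theta(P)$ slots and at least $P$.

**A General Bound.** A $t$-tree meets at most half of the sets in a separated family (Lemma 2). Any $k$ nodes lie in a $\max\{D,k\}$-tree, so such a family has $t<P$ and $t<\max\{D,k\}$. Since $\delta\le1/k$, it contributes at most $t/\sqrt k\le D+\sqrt P$ to $\Lambda$. Therefore
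$$\Lambda\le D+\sqrt P\le D+\sqrt m\qquad\text{when }\sigma=0 .$$

**Rings and Binary Trees.** A thin set with $t\ge P$ has $t\le H/m$, and $V$ is thin whenever $t\le H/m$. Rings and complete binary trees contain two sets of constant mass at distance $\Omega(P)$. Hence $\Lambda\asymp P+H/m$ for both.

**Stars and Wheels.** A wheel is a ring with a hub joined to all its nodes. For the star, take the leaves as a separated family. For the wheel, take $k\asymp\sqrt m$ arcs whose lengths and gaps are of order $\sqrt m$. Putting the whole toll on the hub gives contributions of order $\sqrt m$ and $m^{1/4}$, which match $D+\sqrt P$.

For thin sets, $N_t(V)\asymp\min\{t^p,m\}$, with $p=1$ for the star and $p=2$ for the wheel. Averaging over rotations gives $N_t(W)\ge c\mu(W)N_t(V)$. Up to constants, the worst thin set is therefore $V$, which contributes $H^{1/(p+1)}+H/m$.

**Comparison to Spectral Design.** Guarantees for accelerated gossip [4, 5] charge $\mathrm{gap}^{-1/2}$ rounds per step, where $\mathrm{gap}$ is the ratio of the second smallest to the largest Laplacian eigenvalue. Each graph in the table has a balanced cut whose edges all touch $O(1)$ nodes. The largest eigenvalue is at least the largest weighted degree, so $\mathrm{gap}=O(1/m)$ for *every* choice of nonnegative link weights.

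| Graph | Exact averaging, $P$ | Best $\mathrm{gap}^{-1/2}$ | Optimal cost per step, $\Lambda$ |
|---|---|---|---|
| Binary tree | $\log m$ | $\Omega(\sqrt m)$ | $\log m+H/m$ |
| Star | $m$ | $\Omega(\sqrt m)$ | $\sqrt m+\sqrt H+H/m$ |
| Wheel | $\sqrt m$ | $\Omega(\sqrt m)$ | $m^{1/4}+H^{1/3}+H/m$ |

## 7 Concluding Remarks

Separated families and thin sets determine the error-runtime trade-off of matching-based training, and a near-optimal schedule can be drawn in polynomial time before any data are seen. The result is theoretical: the logarithmic exponents are large, and we have not optimized them. Whisk uses a leader and a known, fixed graph, and the lower bound needs high dimension. We do not claim tightness for nearly identical data, where $\zeta=O(\varepsilon)$.

## A Graph Lemmas

**Proof of Lemma 1.** Run the $t$ matchings backwards from the receiving node. Attach each newly reached node by the edge that first reaches it. Each slot adds at most one to the depth and to each degree, so the result is a $t$-tree.

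Conversely, let each node inform its children in decreasing order of subtree size. Passing to a child other than the first at least halves the subtree, so this happens at most $\lambda$ times on any path from the root. The broadcast takes at most $t+t\lambda$ slots. Reversing it collects a sum. ∎

**Lemma 2 (Cutting a tree).** *For any tolls $\ell$, a subtree $T$ of a $t$-tree can be partitioned into at most $1+\ell(T)$ subtrees of $d_\ell$-diameter at most $4t$. In particular, a $t$-tree meets at most $k/2$ sets of a separated family with parameters $(k,\delta,t)$.*

*Proof.* Root $T$ and give edge $uv$ the weight $\ell_u+\ell_v$. The total weight is at most $t\ell(T)$. While the weighted depth exceeds $t$, take a deepest node and its highest ancestor $v$ within weighted distance $t$. Remove the subtree of $v$ and the edge above it. This removes weight more than $t$, so it happens at most $\ell(T)$ times.

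Every part, including the last, has weighted depth at most $t$. A path inside a part therefore has weight at most $2t$ and at most $2t$ edges. Finally, each part meets at most one set of a separated family, and $1+\ell(V)\le k/2$. ∎

**Lemma 3 (Ball growing).** *For any tolls and any $A\subseteq V$, there are subsets of $A$ that cover at least half of $A$, are pairwise more than $4t$ apart, and each lie in a ball $B_\ell(v,4t\lambda)$ with $v\in A$.*

*Proof.* Choose a remaining $v\in A$. Take the least $i\ge0$ such that $B_\ell(v,4t(i+1))$ has at most twice as many remaining points of $A$ as $B_\ell(v,4ti)$. Then $i\le\lambda$. Output the remaining points in the smaller ball, delete those in the larger ball, and repeat. ∎

**Lemma 4 (Pairing).** *In Pair$(Z,h)$, every path has at most $h$ edges, and every node lies on at most $4h\kappa$ paths. The final tolls satisfy $\ell(V)\le|Z|/\kappa$, and the unlinked tokens are pairwise more than $h$ apart in $d_\ell$.*

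*Proof.* Only the load bound is not immediate. A chosen path $\Pi$ has $\sum_{v\in\Pi}(1+\ell_v)\le h+1\le2h$, so $w(\Pi)\le2h\kappa\,w(V)/k$. Its update multiplies $w(V)$ by at most $1+2\kappa/k$. There are at most $k/2$ paths, so $w(V)\le me^\kappa\le e^{2\kappa}$ throughout. A node on $p$ paths has weight $(1+1/h)^p\ge e^{p/(2h)}$. ∎

All distances in Pair are at most $3m$. Hence Step 3 always accepts some $h\le6m$.

## B Proof of Theorem 1

Each class takes at least a quarter of $R$, so there are $O(\lambda)$ classes. Each has at most $\lambda+1$ levels, with at most $\lambda$ accepted attempts per level. The polynomial running time follows. Step 3 conserves the total weight $|U|/n$ of a class, so $\sum_ia_i=1$.

### B.1 Grow Finds Large Clouds

**Lemma 5.** *Grow$(A,t)$ returns a nonempty set in an $\tilde O(t)$-tree. Suppose $N_t(W)\ge q$ for every $W\subseteq A$ with $|W|\ge|A|/\lambda$. Then, with probability at least $1-m^{-3}$, the set has at least $q/(384\kappa\lambda)$ nodes.*

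*Proof.* Consider one run. Let $X_j$ be the tokens after $j$ halvings, for $j\le J\le\lambda$, and let $\ell^j$ be the final tolls of Pair on $X_j$. An owned node is within $8t\lambda$ edges of its token in the union of the paths. Together with Lemma 4, this proves the first claim.

Put $M=12\kappa\lambda$. We may assume $q\ge M$, and clearly $q\le m$. Define measures on $V$ by
$$\nu_j=\kappa^{-1}\mathbf 1_A+\sum_{i<j}2^{i+1}\ell^i .$$
Since $\ell^i(V)\le2^{-i}|A|/\kappa$, we have $\nu_j(V)\le3\lambda|A|/\kappa$. Call a node $v$ *$j$-rich* if
$$\nu_j\big(B_{\ell^j}(v,4t)\big)>2^j/\lambda .$$
Let $R_j(v)$ count the levels $i<j$ at which $v$ is rich. We show that large trees force typical nodes to be rich often, and that rich tokens usually merge.

*Nodes are often rich.* We claim that every subtree $T$ of a $t$-tree satisfies
$$\sum_{v\in T\cap A}2^{-R_j(v)}\le M_j\big(1+2^{-j}\nu_j(T)\big),\qquad M_j=\kappa(1+1/\lambda)^j.\tag{3}$$
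For $j=0$, the left side equals $\kappa\nu_0(T)$. For the induction step, cut $T$ by Lemma 2 with tolls $\ell^j$, and apply (3) to each part $T'$.

- If $T'$ contains a node that is not $j$-rich, then $\nu_j(T')\le2^j/\lambda$. Its contribution at level $j+1$ is at most $M_j(1+1/\lambda)$.
- Otherwise all its terms are halved. Its contribution is at most $M_j(\frac12+2^{-j-1}\nu_j(T'))$.

In both cases the contribution is at most $M_{j+1}(1+2^{-j-1}\nu_j(T'))$. Summing over at most $1+\ell^j(T)$ parts gives (3) for $j+1$.

Since $2^{-J}|A|\le\kappa$, the right side of (3) at level $J$ is at most $e\kappa(1+3\lambda)\le M$. So the set $W=\{v\in A:2^{R_J(v)}<q/M\}$ has $N_t(W)<q$, and hence $|W|<|A|/\lambda$. In every run, therefore,
$$\frac1{|A|}\sum_{v\in A}R_J(v)\ge\Big(1-\frac1\lambda\Big)\log_2\frac qM\ge\log_2\frac qM-1.\tag{4}$$

*Tokens are representative.* The set of $j$-rich nodes depends on the coins, so we use a union bound. Fix $i<j<J$, and condition on everything before the coins that halve $X_i$. The set is then determined by $\ell^{i+1},\dots,\ell^j$, which have at most $(m+1)^{|X_i|/\kappa}$ possible values.

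For a fixed node set, Hoeffding's inequality shows that its share of $X_{i+1}$ is more than $\lambda^{-2}$ below its share of $X_i$ with probability at most $\exp(-|X_i|/\lambda^4)$. As $|X_i|>\kappa$, the union over all values and all $i,j$ has probability at most $\lambda^2e^{-1000\lambda}\le1/\lambda$. Outside this event, for every $j$, the $j$-rich share of $X_j$ is at least the $j$-rich share of $A$ minus $1/\lambda$.

*Rich tokens merge.* Unlinked tokens are more than $8t$ apart, so their balls of radius $4t$ are disjoint. At most $\lambda2^{-j}\nu_j(V)\le|X_j|/\lambda$ of them are rich. Let $f_j$ be the linked share of $X_j$. Outside the exceptional event, (4) gives $\sum_jf_j\ge\log_2(q/M)-3$. Thus
$$\mathbb E\sum_jf_j\ge\log_2(q/M)-4 .$$

Track the average, over tokens, of $\log_2$ of the number of owned nodes. An unlinked pair preserves its average in expectation. A linked pair raises it by at least one, because $s+s'\ge2\sqrt{ss'}$. The final average thus has expectation at least $\log_2(q/M)-4$.

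By Jensen's inequality, the largest final set has expected size at least $q/(16M)$. Its size lies in $[1,m]$, so it reaches half its expectation with probability at least $1/(2m)$. All $6m\lambda$ runs fail to do so with probability at most $m^{-3}$. ∎

### B.2 The Sampling Error

Condition on Step 1, and let $V_0$ be the set of nodes in no class. We have $\varphi(1,s\delta)\le s^2\varphi(1,\delta)$ for $s\ge1$, so the stopping rules give $\varphi(1,\mu(V_0))\le64\lambda^2\theta^2$. Since $\varphi(1,\delta)\ge(100\lambda\theta\delta)^2$ for $\delta\le1$, this implies $n\ge m/2$. Using $\sum_iy_i=0$ and Cauchy–Schwarz,
$$\Big\|\frac1n\sum_{i\notin V_0}y_i\Big\|^2\le4\varphi(1,\mu(V_0))=O(\lambda^2\theta^2).\tag{5}$$

Fix a class $U$. The *value* of a token with vector $p$ is $v=\sum_ip_iy_i$, so $\|v\|\le r$. By convexity and the fairness of the coins, $E_j=\delta_j\sum_{X_j}\|v\|^2$ satisfies $\mathbb EE_j\le\zeta^2$ at every level.

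The weighted sum of the values of current and delivered tokens is a martingale with mean $\frac1n\sum_{i\in U}y_i$. Its initial variance is zero if $k_U=|U|$. Otherwise it is at most $4\varphi(k_U,\mu(U)/k_U)=O(\theta^2)$.

A linked pair leaves the martingale unchanged. An unlinked pair with values $v,v'$ adds $\pm(2^j/n)(v-v')$. If $k_j$ tokens are in unlinked pairs, the conditional variance at level $j$ is at most
$$8\delta_j^2\sum_{\text{unlinked}}\|v\|^2\le8\min\{k_j\delta_j^2r^2,\ \delta_jE_j\}.\tag{6}$$
Step 3 ensures $\varphi(k_j,\delta_j)\le256\theta^2$. If $\delta_j\zeta^2\le256\theta^2$, use the second bound in expectation. Otherwise use the first. Each level thus contributes $O(\theta^2)$. Summing over levels and classes, and adding (5), proves the error bound.

### B.3 The Noise Factor

Continue to condition on Step 1. Write $\mu=\mu(U)$ and $k=k_U$, and let $g$ be the size of a piece, so that $kg\ge q_U$. Apply the same martingale argument to the token vectors themselves, which satisfy $\|p\|^2\le1/g$. Their supports are initially disjoint, so the initial squared norm is at most $4\mu^2/(kg)$. As in (6), level $j$ has conditional variance at most $8k_j\delta_j^2/g$.

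If $k_j>0$, then $k>1$, and the minimality of $k$ gives
$$\min\{k_j\delta_j^2r^2,\delta_j\zeta^2\}\le256\theta^2<\frac2k\min\{\mu^2r^2,\mu\zeta^2\}.$$
So either $k_j\delta_j^2<2\mu^2/k$ or $\delta_j<2\mu/k$. The second inequality implies the first, because $k_j\delta_j\le\mu$. The class therefore contributes $O(\lambda\mu^2/q_U)$ to $\mathbb E\|a\|^2$. Classes have disjoint supports, so
$$\mathbb E[H\|a\|^2]=O(\lambda)\,\mathbb E\chi .$$

From now on, let $t$ be as in part (a). Consider the guess $\hat t$ equal to the least power of two that is at least $\min\{t,m\}$, so that $N_{\hat t}\ge N_t$. When a class $U$ is formed, any set $W$ with $|W|\ge|U|/\lambda\ge|R|/(4\lambda)$ has $\varphi(1,\mu(W))>\theta^2$. It is therefore not thin, and
$$N_{\hat t}(W)\ge H\mu(U)^2/(\lambda^2t).$$
This guess makes at most $m$ calls to Grow. By Lemma 5, with probability at least $1-m^{-2}$, every class has $H\mu(U)^2/q_U=\tilde O(t)$. Then $\chi=\tilde O(t)$.

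In all cases $\chi\le2t+H$, and $H<tm$ because $V$ is not thin. Hence $\mathbb E\chi=\tilde O(t)$.

### B.4 The Degree and Depth of the Tree

**Lemma 6.** *With probability $1-O(1/m)$, every attempt accepted in Step 3 has $h\le24t\lambda$.*

*Proof.* Condition on Step 1 and fix a class. Every fixed node set $A$ satisfies $\Pr(A\subseteq X_j)\le2^{-j|A|}$. This holds at level $j_0$ by stratified sampling. At each later level, given the past, all of $A$ survives with probability at most $2^{-|A|}$.

Given $j$ and tolls $\ell$, call $v$ *light* if $|B_\ell(v,4t\lambda)|<2^j$. Fix $k>\kappa$ and tolls with $\ell(V)\le k/\kappa$ that have fewer than $2^jk/32$ light nodes. The probability that $X_j$ contains $p=\lceil k/4\rceil$ light nodes is at most
$$\big(ek/(32p)\big)^p\le2^{-k/4}.$$
There are at most $(m+1)^{k/\kappa}\le2^{k/8}$ such tolls. Summing over $k>\kappa$, levels and classes, none of these events occurs with probability $1-O(1/m)$. Assume this is the case.

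Suppose an attempt with $h\ge12t\lambda$ fails on $k=|Z|>\kappa$ tokens. More than $k/2$ tokens are then pairwise more than $12t\lambda$ apart, for tolls with $\ell(V)\le k/\kappa$. We find $k'\ge k/256$ sets of at least $2^j$ nodes that are pairwise more than $4t$ apart.

- If at least $k/4$ of these tokens are not light, take their balls of radius $4t\lambda$.
- Otherwise $X_j$ has more than $k/4$ light nodes, so $V$ has at least $2^jk/32$. Apply Lemma 3 to the light nodes. The resulting sets cover at least $2^jk/64$ nodes, and each has fewer than $2^j$. Combine them greedily into groups with sizes in $[2^j,2^{j+1})$. This gives at least $(k/64-1)/2\ge k/256$ groups.

Since $k>\kappa\ge1024$, we have $\ell(V)\le k'/2-1$. The sets form a $(k',\delta_j,t)$-bottleneck with
$$\varphi(k',\delta_j)\ge\varphi(k,\delta_j)/256>\theta^2 .$$
This contradicts the choice of $t$. ∎

*Delivery paths are short.* Apply Lemma 3 to $V$ with zero tolls. If every resulting set had mass below $1/6$, we could combine them into two groups of mass at least $1/6$. These would form a bottleneck with $\varphi(2,1/6)>\theta^2$. So the ball defining $o$ has radius at most $4t\lambda$.

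Let $W$ be the set of nodes farther than $4t\lambda+4t$ from $o$. If $W$ is nonempty, it forms a $(2,\min\{\mu(W),1/6\},t)$-bottleneck with that ball. This forces $\mu(W)<1/6$ and $\varphi(1,\mu(W))\le\theta^2$. Hence $V'$ has radius $O(t\lambda)$. There are at most $\kappa$ deliveries per level and class.

*Sampled pieces have small load.* The cloud trees are $t'$-trees with $t'=\tilde O(\chi)$. The descendants of a tree edge form an interval in depth-first order, so at most two pieces of a cloud use that edge. The degrees of a node over all pieces of one cloud therefore sum to at most $2t'$.

A class has $|U|/q_U$ clouds, and each piece with more than one node is sampled with probability $q_U/|U|$. The degree contributed at a node is thus a sum of independent variables in $[0,t']$, one per stratum, with total mean at most $2t'$. By Chernoff's bound, the expected maximum over nodes is $O(t'\lambda)$.

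Every node in the support of $a$ reaches $o$ through one piece, at most $\lambda$ accepted paths, and one delivery path. Lemmas 4 and 6 bound the length and load of the accepted paths. On the exceptional event of Lemma 6, we use $h\le6m$. Altogether $\mathbb E\tau=\tilde O(t)$, which proves part (a).

### B.5 The Converse

For a separated family, shrink the sets to the common size $\lceil\delta m\rceil$, and increase $\delta$ to their common mass. Let $e(i)\in\mathbb R^k$ indicate the set containing $i$, with $e(i)=0$ if there is none. Put
$$y_i=\alpha\,(e(i)-\delta\mathbf 1),\qquad\alpha^2=\min\{r^2/4,\ \zeta^2/(k\delta)\}.$$
Then $y\in\mathcal Y(r,\zeta)$. By Lemma 2, the support of $a$ misses at least $k/2$ sets. The corresponding coordinates of $\sum_ia_iy_i$ equal $-\alpha\delta$. Its squared norm is therefore at least $\alpha^2\delta^2k/2\ge\varphi(k,\delta)/8$.

For a thin set $W$, put $y_i=\alpha(\mathbf 1_W(i)-\delta)$ with $\alpha^2=\min\{r^2,\zeta^2/\delta\}$. If $\sum_{i\in W}a_i\le\delta/2$, the squared error is at least $\varphi(1,\delta)/4$. Otherwise Cauchy–Schwarz gives $\|a\|^2\ge\delta^2/(4N_t(W))\ge t/(4H)$. ∎

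## C Proof of Theorem 2

*Accuracy.* For $C_1\ge200$, every call has $\theta\le\min\{r,\zeta\}/(100\lambda)$. In a call with radius $r_j$, we have $\|x^s-x^{s'}\|\le2^j\eta$. Hence the vectors
$$y_i=\tfrac12\big[(\nabla F_i-\nabla F)(x^s)-(\nabla F_i-\nabla F)(x^{s'})\big]$$
lie in $\mathcal Y(r_j,\zeta)$. The weights are independent of these vectors and sum to one. The call therefore estimates $\nabla F(x^s)-\nabla F(x^{s'})$ with error $2\sum_ia_iy_i$, plus noise of variance at most $2\theta^2$. By Theorem 1, the expected norm of this error is $O(\lambda\theta)$. Calls with $r=\infty$ are handled in the same way, with $y_i=(\nabla F_i-\nabla F)(x^s)$.

Each $g^s$ is a sum of at most $\lambda+1$ calls whose targets telescope to $\nabla F(x^s)$. For large $C_1$, this gives $\mathbb E\|g^s-\nabla F(x^s)\|\le\varepsilon/8$. By smoothness,
$$F(x^{s+1})\le F(x^s)-\eta\|\nabla F(x^s)\|+2\eta\|g^s-\nabla F(x^s)\|+L\eta^2/2 .$$
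Summing over $s$ yields
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{\eta K}+\frac\varepsilon4+\frac\varepsilon4\le\varepsilon .$$

*Time.* Put $\mathcal T=\mathcal T(\theta^2/\zeta^2)\ge Q\ge1$. A call takes $\tilde O(1+\tau+H\|a\|^2)$ slots.

At radius $r_j$, a bottleneck with $\varphi>\theta^2$ has $\delta\ge\theta^2/\zeta^2$ and $\delta\sqrt k>\theta/r_j$. By (2), its parameter $t$ is at most $\mathcal Tr_j/(\theta Q)$. Theorem 1 then bounds the expected cost of the call by $\tilde O(2^j\mathcal T/Q)$. There are at most $K/2^j$ such calls for each $j<\lambda$.

At radius $\infty$, we use $\delta\sqrt k\ge1/m$ instead and obtain the cost $\tilde O(\min\{\mathcal T,m\mathcal T/Q\})$. There are at most $1+K/m$ such calls. Since $K\le5Q$, the total is $\tilde O(\mathcal T)$. ∎

## D Proof of Theorem 3

We build a chain of hidden directions, each of which can be found only by averaging across the bottleneck.

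### D.1 The Chain

Let $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, and let $u_1,\dots,u_N\in\mathbb R^d$ be unit vectors. Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,1/16]$ and to $1$ on $[1/8,\infty)$. Define
$$\pi(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad z_j=\langle u_j,\pi(x_j)\rangle,\qquad\Psi_j=\Psi(z_j),\qquad\Psi_0=1,$$
and put $S_j=\sum_{l=j}^N\Psi_l$ and $\omega_j=\Psi_{j-1}e^{-S_j}$. For $w\in(\mathbb R^d)^N$, let
$$\Phi(x)=\frac{\|x\|^2}2-\sum_{j=1}^N\Psi_{j-1}(1+z_j),\qquad \Gamma_w(x)=-\sum_{j=1}^N\omega_j\langle w_j,\pi(x_j)\rangle .$$

**Lemma 7.**

*(i) $\nabla\Phi$ is $C$-Lipschitz and $\Phi(0)-\inf\Phi\le2N$. If $z_N<1/8$, then $\|\nabla\Phi(x)\|\ge1/5$.*

*(ii) $\sum_j\omega_j\le6$ and $\|\nabla\Gamma_w\|^2\le C\sum_j\omega_j\|w_j\|^2$. Moreover, $\nabla\Gamma_w$ is $C\max_j\|w_j\|$-Lipschitz.*

*Proof.* The map $\pi$ and its first two derivatives are bounded independently of $d$.

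(i) Each summand of $\Phi$ involves at most two adjacent blocks, has bounded Hessian, and lies in $[0,2]$. This gives the first two claims.

Let $j$ be the first index with $z:=z_j<1/8$, so that $\Psi_{j-1}=1$. Put $p=\pi(x_j)$ and $h=\sqrt{1+\|x_j\|^2}$. Then
$$\nabla_{x_j}\Phi=hp-\frac\beta h(u_j-zp),$$
where $\beta=1+\Psi'(z)(1+z_{j+1})\ge1$, and $\beta=1$ if $j=N$.

- If $h\le2$, the component along $u_j$ is $hz-\beta(1-z^2)/h$. It is at most $-1/2$ for $z\le0$, and at most $1/4-63/128<-1/5$ for $z>0$.
- If $h>2$ and $z\le0$, then $\beta=1$, and the norm is at least $\sqrt3-1/2$.
- If $h>2$ and $z>0$, the component orthogonal to $u_j$ has norm at least $2\sqrt{3/4-1/64}>1$.

(ii) Since $S_{j-1}-S_j=\Psi_{j-1}\le1$,
$$\sum_j\omega_j(1+S_j)\le e\int_0^\infty(1+s)e^{-s}\,ds\le6.\tag{7}$$
Each $\Psi_j$ is nonnegative with bounded Hessian, so $\|\nabla\Psi_j\|^2\le C\Psi_j$. Different $\Psi_j$ depend on different blocks. Hence $\|\nabla S_j\|^2\le CS_j$ and $\|\nabla^2S_j\|\le C$.

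With $c_j=\langle w_j,\pi(x_j)\rangle$,
$$-\nabla\Gamma_w=\sum_j\omega_j\nabla c_j+\sum_jc_je^{-S_j}\nabla\Psi_{j-1}-\sum_j\omega_jc_j\nabla S_j .$$
Within each of the first two sums, the terms are orthogonal and have squared norm at most $C\omega_j\|w_j\|^2$. Cauchy–Schwarz and (7) give the required bound for the third sum.

For the Hessian, assume $\max_j\|w_j\|\le1$ and differentiate along a unit vector $v$. Put $n_j^2=\|v_{j-1}\|^2+\|v_j\|^2$, with $v_0=0$. The function $\Psi_{j-1}c_j$ and its first two derivatives are bounded by $\Psi_{j-1}$, $C\sqrt{\Psi_{j-1}}\,n_j$ and $Cn_j^2$. The first two derivatives of $e^{-S_j}$ are bounded by $C\sqrt{S_j}\,e^{-S_j}$ and $C(1+S_j)e^{-S_j}$. The second derivative of the product is therefore at most $C(n_j^2+\omega_j(1+S_j))$ in absolute value. Summing and using (7) completes the proof. ∎

### D.2 From Averaging to Optimization

Put $\gamma=20\varepsilon$, and let $c_0$ be a small absolute constant.

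**Lemma 8.** *Let $\gamma\le r<\infty$, let $t\ge1$ be an integer, and let $y\in\mathcal Y(r,c_0\zeta)$. Suppose all weights that sum to one and are supported on a $t$-tree satisfy*
$$\Big\|\sum_ia_iy_i\Big\|^2+\frac{c_0^2\sigma^2\|a\|^2}{bt}\ge(32\gamma)^2.\tag{8}$$
*Then any algorithm as in Theorem 3 needs $c\,t\,(1+L\Delta/(r\varepsilon))$ expected slots on some instance.*

*Proof. The instance.* Place the $y_i$ in $\mathbb R^{m+1}$, with a unit vector $u$ orthogonal to all of them. Take independent uniformly random isometric embeddings $U_j:\mathbb R^{m+1}\to\mathbb R^d$, and let $u_j=U_ju$. Put $\rho=Cr/L$ and $N=\lfloor\Delta/(2\gamma\rho)\rfloor$, and first suppose $N\ge1$.

A query at node $i$ draws fresh independent vectors $\xi_j\sim\mathcal N(0,I/d)$. It returns the gradient of
$$\rho\big[\gamma\Phi(x/\rho)+\Gamma_w(x/\rho)\big],\qquad w_j=U_jy_i+c_0\sigma\xi_j .\tag{9}$$
Let $F_i$ be the expectation of (9) over the $\xi_j$. Since $\Gamma_w$ is linear in $w$ and $\sum_iy_i=0$, we have $F(x)=\rho\gamma\Phi(x/\rho)$. For suitable $C$ and $c_0$, Lemma 7 gives Assumptions 1–4 and $F(0)-\inf F\le\Delta$. Below, each $z_j$ is evaluated at $x/\rho$.

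*One block per window.* Divide the first $Nt$ slots into $N$ windows of length $t$. We claim that, with probability $1-o(1)$ as $d\to\infty$, every query or output in window $j$ has $z_l<1/16$ for all $l\ge j$.

The number of schedules, stopping slots and output nodes within this horizon does not depend on $d$. By a union bound, it suffices to prove the claim with each fixed choice imposed on the algorithm. We also fix its random seed. All estimates below are uniform in these choices.

Consider a modified run in which queries in window $j$ are answered with $\Psi_l$ replaced by zero for all $l\ge j$. If the claim holds for this run, then by induction over the queries it coincides with the true run. In the modified run, an answer in window $j$ does not depend on the randomness of later blocks. It depends on that of block $j$ only through the *observation*
$$\gamma u_j+U_jy_i+c_0\sigma\xi_j .$$

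Fix a query or output $x$ in window $j$. For $l>j$, it is independent of $u_l$, so $\mathbb Ez_l^2\le1/d$. By Lemma 1, it depends on block $j$ only through a list $\mathcal O$ of at most $bt$ observations from each node of a fixed $t$-tree.

As $d\to\infty$, the Gram matrix of $(u_j,\mathcal O)$ converges in probability. In the limit, the noise vectors are orthonormal and orthogonal to $u_j$ and all $U_jy_i$. Consider there a linear combination of observations whose coefficients sum to $\alpha$. Its component along $u_j$ is $\alpha\gamma$. If $\alpha\ne0$, divide the coefficients by $\alpha$ and add them up by node. Cauchy–Schwarz and (8) show that the orthogonal component has norm at least $32\gamma|\alpha|$.

The projection of $u_j$ onto the span of $\mathcal O$ therefore has norm at most $1/32+o(1)$ in probability. Passing to the limit is valid because the limiting Gram matrix of $\mathcal O$ is invertible if $\sigma>0$, and the Gram matrix is constant if $\sigma=0$.

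Given $\mathcal O$, the remaining component of $u_j$ is rotation invariant in a space of dimension at least $d-mbt$. Its inner product with $\pi(x_j/\rho)$ has second moment at most $1/(d-mbt)$. Hence $z_j<1/16$ with probability $1-o(1)$. A union bound over the queries and the output proves the claim.

*Conclusion.* Suppose the algorithm uses at most $Nt/2$ expected slots on every instance. It then stops by slot $Nt$ with probability at least $1/2$. By the claim and Lemma 7,
$$\mathbb E\|\nabla F(\hat x)\|\ge\big(\tfrac12-o(1)\big)\gamma/5>\varepsilon$$
for large $d$. This also holds for some fixed $U_1,\dots,U_N$, a contradiction.

If $N=0$, replace (9) by $\frac L2\|x\|^2-\langle\gamma u_1+w_1,x\rangle$ on $\mathbb R^d$. This instance satisfies the assumptions, and its initial gap is $\gamma^2/(2L)\le\Delta$. The same argument shows that, with probability $1-o(1)$, an output within $t$ slots has $\langle u_1,\hat x\rangle\le\|\hat x\|/16$. Then $\|L\hat x-\gamma u_1\|\ge\gamma/5$.

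In both cases, at least $t\max\{1,N\}/2$ expected slots are needed. ∎

### D.3 Completing the Proof

Take a $(k,\delta,t)$-bottleneck with $\delta\ge C\varepsilon^2/\zeta^2$. Apply Theorem 1(b) with $r=100\gamma/(\delta\sqrt k)\ge\gamma$ and with $c_0\zeta$ in place of $\zeta$. For large $C$, we have $\varphi(k,\delta)/8\ge(32\gamma)^2$.

For a separated family, (8) follows directly. For a thin set, (8) holds with $t$ replaced by $t'=\lfloor c't\rfloor$, for a small absolute constant $c'$, provided $t'\ge1$. Indeed, $H\|a\|^2\ge t/4$ makes the second term of (8) at least $c_0^2\varepsilon^2/(4c')$. In either case, Lemma 8 gives the lower bound $c\,t(1+\delta\sqrt k\,Q)$.

Finally, take four disjoint sets of mass at least $1/8$. A $1$-tree meets at most two of them, which is the only property of separated families used in Appendix B.5. Since $\varepsilon\le c\zeta$, the same argument gives the lower bound $cQ$. This also covers thin sets with $t'=0$, for which $t(1+\delta Q)=O(Q)$. Taking the maximum over all bottlenecks proves Theorem 3. ∎
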